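# On the Exact Asymptotics of the Minimum Empirical Risk for Losses with Subanalytic Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum empirical risk (MER) falls below the empirical risk of an optimal parameter by an amount $W_n$. This quantity governs the bias of the MER, likelihood ratio tests and model selection, but order-$\sqrt n$ theory usually shows only that it is negligible. We determine its exact asymptotics for independent and identically distributed data, without assuming smoothness, identifiability or correct specification. We assume that the minimum risk is attained, that the loss is definable in an o-minimal structure and has an envelope with all moments, and that its mean and covariance are globally subanalytic in the parameter. Then, unless $\mathbb EW_n\le n^{-1+o(1)}$, there are a rational $\beta\ge1/2$ and a function $L\in\{1,\log\log,\log\}$ such that $\{n/L(n)\}^\beta W_n$ converges in distribution to a non-zero limit. For uniformly Lipschitz losses on compact parameter sets, the only exception is the case $n\mathbb EW_n\to0$. The limit is the supremum of a Gaussian process with drift when $L=1$, and is a constant otherwise. In all three cases, the expected excess risk of an empirical minimizer, divided by $\mathbb EW_n$, tends to $2\beta-1$. The assumptions hold for ReLU networks of any fixed architecture, with standard losses, when the data have piecewise analytic densities on polytopes.

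## 1. Introduction

Empirical risk minimization (ERM) estimates

$$\psi^*=\inf_{x\in\mathcal X}\mathbb E\,l(x,Z)$$

by the minimum empirical risk (MER)

$$\hat\psi_n=\inf_{x\in\mathcal X}\hat f_n(x),\qquad \hat f_n(x)=\frac1n\sum_{i=1}^nl(x,Z_i).$$

If $x^*$ attains the first infimum, then

$$\hat\psi_n=\psi^*+\{\hat f_n(x^*)-\psi^*\}-W_n,\qquad W_n=\hat f_n(x^*)-\hat\psi_n\ge0. \tag{1}$$

The middle term is a centered sample mean, so the whole effect of fitting the model lies in $W_n$. Its expectation is the downward bias of the MER. Under the logarithmic loss, $nW_n$ is the log-likelihood ratio. When two models both contain $x^*$, the difference of their MERs is a difference of two such terms.

Extending Shapiro (1991), Westerhout et al. (2024) obtain the limit of the $\sqrt n$-blowup of the MER under very weak assumptions. Nguyen et al. (2026) verify these assumptions for discontinuous losses that are definable in an o-minimal structure. However, when all nearly optimal parameters have nearly the same loss function, these results give only $W_n=o_{\mathbb P}(n^{-1/2})$, and the limit used to compare nested models is zero. Westerhout et al. (2024) observe that finer asymptotics require either strong regularity or a separate analysis of each model.

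The known finer results are varied. In regular models $nW_n$ converges (Wilks, 1938; Chernoff, 1954; Vuong, 1989). The same holds in singular models under a Donsker condition on normalized scores (Liu & Shao, 2003; Azaïs et al., 2009), in semialgebraic submodels of regular models (Drton, 2009), and in analytic models whose variance is controlled by the excess risk (Watanabe, 2009). Discontinuous losses can give the rate $n^{-2/3}$ (Kim & Pollard, 1990). Watanabe (2010) finds the same rate in a misspecified analytic model, and asks for a theory that contains both this example and the order-$n$ case. The likelihood ratio can also diverge. It grows like $\log\log n$ for a normal mixture (Hartigan, 1985; Liu & Shao, 2004), and like $\log n$ for some overparameterized neural networks (Fukumizu, 2003). General localization methods (Koltchinskii, 2011) give bounds, but neither a list of the possible rates nor the existence of limits.

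We show that, under a tameness assumption on the first two moments of the loss, behaviours of these kinds are the only ones possible. Outside an explicit range of very fast rates, the order of $W_n$ is

$$\Big(\frac1n\Big)^{\beta},\qquad\Big(\frac{\log\log n}n\Big)^{\beta},\qquad\text{or}\qquad\Big(\frac{\log n}n\Big)^{\beta},$$

with $\beta$ rational, and the corresponding blowup converges. The excluded range contains discontinuous losses at rate $1/n$, for which Gaussian approximation can fail.

The proof has two main ingredients. The first is a trichotomy for the covering numbers of subanalytic families of metric spaces. The Hausdorff dimension of such spaces was studied by Maříková & Walsberg (2015). The second is a formula for the Gaussian width of the set of near-minimizers with leading constant one. Majorizing measures (Talagrand, 1987) determine such widths only up to a constant factor, which does not suffice for a limit theorem. Our formula is modelled on the generalized random energy models of Derrida (1985) and Bolthausen & Kistler (2006). The use of information inequalities to bound suprema follows Russo & Zou (2016), Asadi et al. (2018) and Liu (2025).

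Under Assumptions A1–A3 of Section 4, and outside the excluded range, our contributions are as follows:

1. We classify the rates of $W_n$ and prove that its blowup converges in distribution and in mean. This includes the existence of the coefficients of $\log n$ and $\log\log n$.

2. We show that the expected excess risk of ERM is $\{2\beta-1+o(1)\}\mathbb EW_n$. This extends the symmetry between training and test error that underlies the criterion of Akaike (1974).

3. We obtain joint limits for nested models, and the critical size of the penalty for consistent model selection.

We also verify the assumptions for ReLU networks, including under the classification loss.

## 2. Formal problem setup

Let $Z,Z_1,Z_2,\ldots$ be independent and identically distributed (IID) with law $P$ on $\mathcal Z\subseteq\mathbb R^d$, and let $P_n$ be the empirical measure. Let $\mathcal X\subseteq\mathbb R^p$, and let $l:\mathcal X\times\mathcal Z\to\mathbb R$ have finite expected risk $f(x)=\mathbb E\,l(x,Z)$. Throughout, we assume that $\mathcal S=\arg\min_{\mathcal X}f$ is non-empty, and we fix $x^*\in\mathcal S$. Write

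$$g_x=l(x,\cdot)-l(x^*,\cdot),\qquad\Delta(x)=Pg_x=f(x)-\psi^*,\qquad\Sigma(x,x')=P(g_xg_{x'}).$$

With $D_n(x)=(P-P_n)g_x$, the quantity in (1) is

$$W_n=\sup_{x\in\mathcal X}\{D_n(x)-\Delta(x)\},\qquad\text{and}\qquad\mathbb EW_n=\psi^*-\mathbb E\hat\psi_n.$$

We denote the set of $r$-minimizers, and its radius in the norm $\|\cdot\|$ of $\mathcal L^2(P)$, by

$$\mathcal S^r=\{x\in\mathcal X:\Delta(x)\le r\},\qquad\sigma(r)=\sup_{x\in\mathcal S^r}\|g_x\|.$$

When $\sigma(r)>0$, let $T_r=\{g_x/\sigma(r):x\in\mathcal S^r\}$.

## 3. Technical preliminaries

**Notation** Weak convergence is denoted by $\rightsquigarrow$, and $[m]=\{1,\ldots,m\}$. For a pseudometric space $T$, $N(T,\epsilon)$ is the least number of sets of diameter at most $\epsilon$ that cover $T$. We write $\mathrm{KL}$ for relative entropy and $\mathrm I(\cdot\,;\cdot)$ for mutual information. A function $L\in\{1,\log\log,\log\}$ is set equal to $1$ at small arguments, so that it is non-decreasing and at least $1$. The constant $C$ may change from line to line.

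**Tame sets** A structure on the real field is o-minimal if its definable subsets of $\mathbb R$ are finite unions of points and intervals. A set is *globally subanalytic*, or *tame* for short, if a first-order formula defines it from real polynomials and restrictions of analytic functions to compact boxes. A function is tame if its graph is tame, and a family $(T_a)$ is tame if $\{(a,x):x\in T_a\}$ is tame. Suprema and infima of tame functions over tame families are tame.

The tame sets form the o-minimal structure $\mathbb R_{\rm an}$. Adjoining the exponential function gives the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries & Miller, 1994).

**Fact 3.1.**

(a) *In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have boundedly many boundary points. The members of a definable family of functions of one variable are monotone on each of boundedly many intervals. Definable families of non-empty sets have definable selections. Definable families have finite Vapnik–Chervonenkis (VC) dimension* (van den Dries, 1998).

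(b) *A tame function on $(0,1]$ either vanishes near $0$, or is asymptotic to $cr^q$ as $r\to0$, with $c\ne0$ and $q\in\mathbb Q$* (van den Dries, 1986).

(c) *Let $h(b,y)$ be tame, with $y\in\mathbb R$. Its domain has a finite tame partition such that, on each piece, $h=a(b)|y-\theta(b)|^qU(b,y)$. Here $a$ and $\theta$ are tame, $q\in\mathbb Q$, and $1/2\le U\le2$* (Lion & Rolin, 1997; van den Dries & Speissegger, 2002).

(d) *If $(D_b)$ is a tame family of bounded sets, then $b\mapsto\operatorname{vol}(D_b)$ is definable in $\mathbb R_{\rm an,exp}$* (Comte et al., 2000).

**Gaussian processes** Let $G$ be the isonormal process on $\mathcal L^2(P)$, and let $w(T)=\mathbb E\sup_TG$ be the Gaussian width. We use the inequalities of Dudley and Sudakov, and the entropy inequality $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^h$. If $\nu'$ is standard Gaussian and $h$ is $1$-Lipschitz, then

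$$\nu'(h>\mathbb E_{\nu'}h+t)\le e^{-t^2/2},\qquad\mathbb E_\nu h\le\mathbb E_{\nu'}h+\sqrt{2\,\mathrm{KL}(\nu\|\nu')}. \tag{2}$$

See Boucheron et al. (2013) for these results.

**Empirical processes** Our empirical suprema are taken over jointly Borel families with Borel index sets, so they are measurable after completion.

**Fact 3.2.** *Let $\mathcal F$ be such a family. Suppose that it is a VC-subgraph class with envelope $F$, and that $\sup_{\mathcal F}\|g\|\le\bar\sigma$. Let $M=\sup_{\mathcal F}(P-P_n)g$ and $\bar M=\sup_{\mathcal F}|(P-P_n)g|$. The following hold, with constants that depend only on the VC index and on $q$.*

(a) *$N(\mathcal F,\epsilon\|F\|)\le(C/\epsilon)^C$ for $\epsilon\le1$, and hence $\mathbb E\sup_{\mathcal F}|G|\le C\|F\|$.*

(b) *$\|\bar M\|_q\le C(\mathbb E\bar M+n^{1/q-1}\|F\|_q)$ for $q\ge2$.*

(c) *If $F\le b$ and $\bar\sigma\le b$, then $\mathbb E\bar M\le C\{\bar\sigma\sqrt{\log(2b/\bar\sigma)/n}+b\log(2b/\bar\sigma)/n\}$.*

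(d) *If $F\le b$, then $\operatorname{Var}M\le(\bar\sigma^2+4b\,\mathbb EM)/n$.*

Parts (a) and (b) follow from van der Vaart & Wellner (1996, Thms. 2.6.7 and 2.14.5). Part (c) is from Giné & Guillou (2001, Prop. 2.1), and (d) is from Boucheron et al. (2013, Thm. 11.10).

## 4. Main results

We first recall the result that we refine (Westerhout et al., 2024, Thm. 4.2 and Cor. 4.5).

**Fact 4.1.** *If the risks are bounded and the loss class is Donsker with limit $F$, then*

$$\sqrt n(\hat\psi_n-\psi^*)\rightsquigarrow\lim_{r\searrow0}\inf_{\mathcal S^r}F.$$

If $\sigma(r)\to0$, this limit is $F(x^*)$, which comes entirely from the middle term of (1). To describe $W_n$, make the following assumptions:

**A1** The loss $l$ is definable in some o-minimal structure on the real field.

**A2** The set $\mathcal X$ and the functions $\Delta$ and $\Sigma$ are tame.

**A3** There are $\gamma\in[0,1)$ and a function $\bar H$, with all moments finite under $P$, such that for $P$-almost every $z$ and all $x\in\mathcal X$,

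$$|g_x(z)|\le\bar H(z)\Delta(x)^\gamma.$$

We take $0^0=1$, so A3 with $\gamma=0$ is only a moment condition on an envelope.

By A2 and Fact 3.1(b), either $\sigma(r)\sim\sigma_0r^\kappa$ as $r\to0$, with $\sigma_0>0$ and $\kappa\ge0$ rational, or $\sigma$ vanishes near $0$. In the second case put $\kappa=\infty$. Assumption A3 implies that $\kappa\ge\gamma$ and that $\Delta$ is bounded.

**Theorem 4.2.** *Assume A1–A3.*

(a) *Suppose that $2\kappa<1+\gamma$, and let $\beta=1/(2-2\kappa)$. Then there are $L\in\{1,\log\log,\log\}$ and a random variable $\Lambda\ge0$, with $0<\mathbb E\Lambda<\infty$, such that*

$$\tau_nW_n\rightsquigarrow\Lambda\quad\text{and}\quad\tau_n\mathbb EW_n\to\mathbb E\Lambda,\qquad\text{where }\tau_n=\{n/L(n)\}^\beta.$$

*If $L=1$, then $\Lambda$ is given by (3) below and has unbounded support. Otherwise, $\Lambda$ is the constant (5).*

(b) *If $2\kappa\ge1+\gamma$, then $\mathbb EW_n=O(n^{-b})$ for every $b<1/(1-\gamma)$.*

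**Corollary 4.3.** *In the setting of Theorem 4.2(a), let $\hat x_n$ be measurable with $\hat f_n(\hat x_n)\le\hat\psi_n+\epsilon_n$, where $\epsilon_n$ is non-random and $\tau_n\epsilon_n\to0$. Then*

$$\frac{\mathbb Ef(\hat x_n)-\psi^*}{\psi^*-\mathbb E\hat\psi_n}\to2\beta-1.$$

*Remark* 4.4. The case $\kappa=0$ gives $\tau_n=\sqrt n$, and is the case in which $W_n$ contributes to Fact 4.1. The case $\beta=1$ gives Akaike's ratio of one. The case $\beta=2/3$ gives the ratio $1/3$, which also appears in the example of Watanabe (2010).

**Identification of the limit** The function $L$ is determined by the covering numbers of $T_r$.

**Theorem 4.5.** *Assume A1–A3 and $\kappa<\infty$. There are a unique $L\in\{1,\log\log,\log\}$ and constants $C,\epsilon_0>0$ such that*

$$\log N(T_r,\epsilon)\le C\{L(1/r)+\log(1/\epsilon)\}\qquad\text{for all }r,\epsilon\in(0,1),$$

*and, if $L\ne1$, $\log N(T_r,\epsilon_0)\ge L(1/r)/C$ for all small $r$.*

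Suppose first that $L=1$. Let $\mathcal A$ be the set of germs at $0$ of tame arcs $\alpha:(0,1]\to\mathcal X$ with $\Delta(\alpha(r))=O(r)$. By Fact 3.1(b), the limits

$$\Delta_0(\alpha)=\lim_{r\to0}\frac{\Delta(\alpha(r))}r,\qquad\Sigma_0(\alpha,\alpha')=\lim_{r\to0}\frac{\Sigma(\alpha(r),\alpha'(r))}{r^{2\kappa}}$$

exist. Let $\mathbb G$ be a zero-mean Gaussian process on $\mathcal A$ with covariance $\Sigma_0$. Then

$$\Lambda=\operatorname*{ess\,sup}_{\alpha\in\mathcal A}\{\mathbb G(\alpha)-\Delta_0(\alpha)\}. \tag{3}$$

The space of arcs plays the role of the tangent cone of Chernoff (1954).

When $L\ne1$, we use the following result. A *ball* $B$ is a closed ball in $\mathcal L^2(P)$ whose centre has norm at most one, and $\rho(B)$ is its radius.

**Theorem 4.6.** *In the setting of Theorem 4.5, suppose that $L\ne1$. Then $w(T_r)/\sqrt{L(1/r)}$ converges to some $c_*\in(0,\infty)$ as $r\to0$. Moreover,*

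$$w(T_r)\sim\sup_\mu\int_0^\infty\inf_B\Big\{\log\frac1{\mu(B)}+\frac{s^2}2\rho(B)^2\Big\}\frac{ds}{s^2}, \tag{4}$$

*where $\mu$ ranges over the probability measures on $T_r$.*

Put $\bar c=\sigma_0c_*$ if $L=\log\log$, and $\bar c=\sigma_0c_*\sqrt\beta$ if $L=\log$. Then

$$\Lambda=\max_{R\ge0}(\bar cR^\kappa-R). \tag{5}$$

**Sufficient conditions for A1–A3** Integrals of tame functions can contain logarithms, so A2 is a real restriction. It holds when the loss is piecewise analytic on polyhedral pieces. Make the following assumptions:

**B1** The set $\mathcal Z$ is a finite union of compact convex polytopes, of any dimensions. The law $P$ is a sum of measures on these polytopes. Each has a density with respect to Lebesgue measure on its polytope, and this density is analytic on a neighbourhood of the polytope.

**B2** The set $\mathcal X$ is tame. There are finitely many functions $A_j(x,z)$, affine in $z$ with coefficients that are tame in $x$, such that on each of their sign patterns $l(x,z)=\varphi(c(x),z)$. Here $c$ is tame with values in a compact box, and $\varphi$ is analytic near the product of this box and the convex hull of $\mathcal Z$. Both may depend on the pattern.

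Since polytopes of lower dimension are allowed, B1 permits discrete labels.

**Proposition 4.7.**

(a) *B1 and B2 imply A1–A3 with $\gamma=0$.*

(b) *Suppose that A2 holds, $\kappa>0$, $\mathcal X$ is compact, and $l(\cdot,z)$ is Lipschitz with a constant that has all moments under $P$. Then A3 holds for some $\gamma>0$.*

**Corollary 4.8.** *Assume B1, and let $\mathcal X$ be a tame set of weights for a ReLU network of any fixed architecture.*

(a) *Suppose that $\mathcal X$ is compact and that the loss is the squared, absolute, quantile, hinge or logistic loss. Then either $n\mathbb EW_n\to0$, or the conclusions of Theorem 4.2(a) and Corollary 4.3 hold.*

(b) *Suppose that the loss is the classification loss and that the minimum risk is attained. Then either $\mathbb EW_n\le n^{-1+o(1)}$, or the same conclusions hold.*

## 5. Statistical inference

In this section we assume the hypotheses of Theorem 4.2(a) for $\mathcal X$. For $\mathcal X_k\subseteq\mathcal X$, write $\hat\psi_{k,n}=\inf_{\mathcal X_k}\hat f_n$ and $W_{k,n}=\hat f_n(x^*)-\hat\psi_{k,n}$.

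**Theorem 5.1.** *Let $\mathcal X_1,\ldots,\mathcal X_m$ be tame subsets of $\mathcal X$ that contain $x^*$. Then $(\tau_nW_{k,n})_{k\in[m]}\rightsquigarrow(\Lambda_k)_{k\in[m]}$, and so*

$$\tau_n(\hat\psi_{j,n}-\hat\psi_{k,n})\rightsquigarrow\Lambda_k-\Lambda_j.$$

*If $L=1$, then $\Lambda_k$ is given by (3) with the arcs restricted to $\mathcal X_k$. Otherwise, the $\Lambda_k$ are non-negative constants.*

**Model selection** Now let $\mathcal X_1\subseteq\cdots\subseteq\mathcal X_m=\mathcal X$ be tame. Let $k^*$ be the least $k$ with $\inf_{\mathcal X_k}f=\psi^*$, and suppose that $k^*<m$ and $x^*\in\mathcal X_{k^*}$. For constants $c_1<\cdots<c_m$ and a positive sequence $p_n\to0$, let

$$\hat K_n=\min\operatorname*{arg\,min}_{k\in[m]}(\hat\psi_{k,n}+c_kp_n),\qquad\Theta=\max_{k>k^*}\frac{\Lambda_k-\Lambda_{k^*}}{c_k-c_{k^*}}.$$

**Proposition 5.2.** *If $\tau_np_n\to\theta\in[0,\infty]$, then*

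$$\mathbb P(\Theta<\theta)\le\liminf_{n\to\infty}\mathbb P(\hat K_n=k^*)\le\limsup_{n\to\infty}\mathbb P(\hat K_n=k^*)\le\mathbb P(\Theta\le\theta).$$

Thus $\tau_np_n\to\infty$ suffices for consistency, whereas the $\sqrt n$ theory asks for $\sqrt n\,p_n\to\infty$. If $L\ne1$, there is a sharp threshold at $\theta=\Theta$.

Consider the BIC scale $p_n=(\log n)/n$. It is consistent if $\beta=1$ and $L\ne\log$. If $\beta=1$ and $L=\log$, it is consistent when $\Theta<1$ and inconsistent when $\Theta>1$. If $\beta<1$, it is inconsistent unless $\Theta=0$ almost surely.

## 6. Examples

### 6.1. Neural network regression

Let $U\sim\mathrm{Unif}(0,1)$, and let $Y$ be an independent uniform sign. Under the squared loss, fit

$$h_x(u)=\sum_{j=1}^ka_j(u-b_j)_+,\qquad|a_j|\le2,\quad b_j\in[0,1].$$

Then $\Delta(x)=\|h_x\|^2$ and $\|g_x-g_{x'}\|\asymp\|h_x-h_{x'}\|$. Hence $\kappa=1/2$ and $\beta=1$, and Proposition 4.7(b) shows that Theorem 4.2(a) applies.

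Let $k=1$. The normalized functions $(u-b)_+$ are Lipschitz in $\log(1-b)$, and they are uniformly separated at distinct dyadic values of $1-b$. A norm of order $\sqrt r$ is attainable exactly when $1-b\gtrsim r^{1/3}$. Thus $N(T_r,\epsilon)\asymp\log(1/r)$ for each small $\epsilon$, and $nW_n/\log\log n$ converges to a positive constant.

Let $k\ge3$. Now $\mathcal S^r$ contains of order $r^{-1/3}$ hat functions with disjoint supports and norms of order $\sqrt r$. Hence $nW_n/\log n$ converges to a positive constant.

These classes also show that the list of rates cannot be shortened. For a rational $\kappa\in(0,1/2)$, use the loss $\|h_x\|^{1/\kappa}+Yh_x(U)$. Bounded constants, one-unit networks and three-unit networks then give the three choices of $L$, for every rational $\beta\in(1/2,1)$.

### 6.2. Linear classification

Let $U$ be uniform on $[0,1]^2$, and let $Y\in\{\pm1\}$ satisfy $\mathbb E(Y|U)=U_1U_2$. Fit half-planes under the classification loss. The constant classifier $+1$ is optimal. If $A_x$ is the region labelled $-1$, then

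$$\|g_x-g_{x'}\|^2=\operatorname{vol}(A_x\triangle A_{x'}),\qquad\Delta(x)=\int_{A_x}u_1u_2\,du.$$

On most of a convex set $A_x$, each coordinate is comparable to its maximum over $A_x$. Hence $\Delta(x)\ge\operatorname{vol}(A_x)^2/C$. The triangle at the origin with legs $a$ and $b$ has $\Delta=a^2b^2/24$, so $\kappa=1/4$ and $\beta=2/3$.

Small regions are corner triangles or thin trapezoids along an edge. Discretizing their side lengths gives $N(T_r,\epsilon)=O(\log(1/r))$ for each $\epsilon$. The triangles with $ab=\sqrt r$ and dyadic $a$ give a matching lower bound. Therefore $(n/\log\log n)^{2/3}W_n$ converges to a positive constant, and the expected excess risk is asymptotic to $\mathbb EW_n/3$.

## 7. Conclusion

For losses with subanalytic moments, and outside the fast range of Theorem 4.2(b), the rate of the fitting term in the MER is described by a rational exponent and one of three slowly varying functions. The corresponding blowup always converges.

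Several cases remain open. We obtain only an upper bound for discontinuous losses with $\kappa=1/2$, which include the label-flipping experiment of Westerhout et al. (2024). When $L\ne1$, we do not identify the fluctuations around the constant limit. We also do not treat dependent data, growing parameter spaces, or the estimation of $\beta$ and $L$.

## A. Proofs

Call a class of functions *derived* if it is contained in a family that is defined from $l$ by a fixed first-order formula with real parameters. Examples are the multiples of the $g_x$, sums of $k$ such multiples, and truncations of one such sum by another. By A1 and Fact 3.1(a), a derived class is VC-subgraph, with an index that depends only on the formula. It remains so after multiplication by a fixed indicator function.

### A.1. Theorem 4.5

We prove a stronger statement that is suited to induction. Let $(T_a)_{a\in A}$ be a tame family of non-empty subsets of $\mathbb R^p$, with a tame family of pseudometrics $d_a\le1$ and a tame surjection $a\mapsto r(a)$ onto $(0,1]$. Call the family *admissible* if

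$$\sup\{N(T_a,\epsilon):r(a)\ge r\}<\infty\qquad\text{for all }r,\epsilon>0.$$

**Proposition A.1.** *For every admissible family there are $L\in\{1,\log\log,\log\}$ and $C,\epsilon_0>0$ with the following properties.*

(a) *If $L\ne1$, then $\sup_{r(a)=r}\log N(T_a,\epsilon_0)\ge L(1/r)/C$ for all small $r$.*

(b) *For each $\epsilon\in(0,1)$, there are tame families of sets $D_a\subseteq[0,(2/(r\epsilon))^C]^{2p}$ and of maps $\phi_a:D_a\to T_a$, where $r=r(a)$. The image $\mu_a$ of Lebesgue measure under $\phi_a$ gives mass at least one to every closed $\epsilon$-ball of $T_a$, and*

$$\log\mu_a(T_a)\le C\{L(1/r)+\log(1/\epsilon)\}.$$

*Proof.* First let $p=1$. After a tame change of variable, we may assume that $T_a\subseteq(0,1)$. Extend $d_a$ to $\mathbb R$ by placing the points outside $T_a$ at distance $0$ from each other and at distance $1$ from $T_a$. Call an open interval *$\epsilon$-small* if its $d_a$-diameter is at most $\epsilon$, and *$\epsilon$-large* otherwise.

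*Step 1: two tame measures of size.* Let $J(a,\epsilon)$ be the supremum of $1$ and of the ratios $|I|/\lambda$, where $I$ is a bounded open interval, $0<\lambda\le|I|$, and every open subinterval of $I$ of length $\lambda$ is $\epsilon$-large.

Let $R(a,\epsilon)$ be the supremum of $1$ and of the ratios $v/u$, where $0<u\le v$ and, for some $c$ and some choice of sign, $c\pm(y,3y)$ is $\epsilon$-large for all $y\in[u,v]$.

Cover $\mathbb R$ by $N(T_a,\epsilon/2)+1$ closed balls of radius $\epsilon/2$. Each has boundedly many boundary points, and an interval that contains none of these points lies in a single ball. Hence there are at most $CN(T_a,\epsilon/2)$ disjoint $\epsilon$-large intervals, and

$$J(a,\epsilon)+\log R(a,\epsilon)\le CN(T_a,\epsilon/2). \tag{6}$$

Let $F(r,\epsilon)$ be the supremum over $r(a)=r$ of either $J$ or $R$. It is tame, non-increasing in $\epsilon$, and bounded on each square $[t,1]^2$. Fact 3.1(b), applied to $t\mapsto\sup_{[t,1]^2}F$, gives $F(r,\epsilon)\le(2/(r\epsilon))^C$.

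If $\sup_rF(r,\epsilon)$ is finite for every $\epsilon$, the same fact gives $F(r,\epsilon)\le(2/\epsilon)^C$. Otherwise, there are $\epsilon_1,c>0$ such that $F(r,\epsilon_1)\ge r^{-c}$ for small $r$, and we say that $F$ *grows*.

Take $L=\log$ if $J$ grows, $L=\log\log$ if only $R$ grows, and $L=1$ otherwise. Part (a) follows from (6).

*Step 2: small steps cannot accumulate.* We claim that there is a $\theta(\epsilon)\ge(\epsilon/2)^C$ with the following property, for all $a$, $c$ and $0<u\le v$. If $c\pm(y,3y)$ is $\theta(\epsilon)$-small for all $y\in[u,v]$, then $c\pm(u,3v)$ is $\epsilon$-small.

Fix $\epsilon$, and consider a counterexample at level $\theta$. The intervals for $y=u,2u,4u,\ldots$ and $y=v$ overlap consecutively and cover $c\pm(u,3v)$. Thus

$$\epsilon<\theta\{2+\log_2(v/u)\}.$$

Suppose that counterexamples existed for every $\theta>0$. The infimum of their ratios $v/u$ would then be a finite tame function of $\theta$ that is at least $2^{\epsilon/\theta-2}$. This contradicts Fact 3.1(b).

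Let $\theta(\epsilon)$ be half the supremum of the levels $\theta\le1$ that have no counterexample. This function is tame, positive and non-decreasing, so Fact 3.1(b) gives the stated lower bound.

*Step 3: the measure.* Write $J=J(a,\epsilon)$ and $R=R(a,\theta(\epsilon))$. Let $\delta(x)$ be the largest $\delta\in[0,1]$ for which $(x-\delta,x+\delta)$ is $\epsilon$-small. Split $(0,1)$ into boundedly many points and open intervals on which $\delta(\cdot)$ is monotone. By symmetry, consider an interval $(c,c+h)$ on which it is non-decreasing.

Let $0<y<h$. If $2\delta(c+y)<\lambda\le y$, then every subinterval of $(c,c+y)$ of length $\lambda$ is $\epsilon$-large, and so $y/\lambda\le J$. It follows that

$$\delta(c+y)\ge y/(2J). \tag{7}$$

Next, split $(0,h)$ into boundedly many points and open intervals $(u,v)$, on each of which $c+(y,3y)$ is either always $\theta(\epsilon)$-small or always $\theta(\epsilon)$-large.

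In the first case, $c+(u,v)$ is $\epsilon$-small by Step 2. We place a unit atom at its midpoint.

In the second case, $u>0$ and $v/u\le R$. We place the density $4J/y$ at $c+y$, for $u<y<2v$. By (7), the $\epsilon$-ball around each point of $c+(u,v)$ then has mass at least one. This measure is the image of Lebesgue measure on $\{(t,t'):1<t<2v/u,\ 0<t'<4J/t\}$ under $(t,t')\mapsto c+ut$.

Finally, place a unit atom at each splitting point. An atom is the image of a unit square. Put all these planar sets side by side, and delete the points that are mapped outside $T_a$. The total mass is at most $CJ\log(2R)$, and Steps 1 and 2 give (b).

*Step 4: induction on $p$.* Let $T_{a,u}$ be the set of points of $T_a$ whose first coordinate is $u$. Give $E_a=\{u:T_{a,u}\ne\emptyset\}$ the Hausdorff pseudometric between fibres, which is tame. The fibres, indexed by $(a,u)$, form an admissible family in dimension $p-1$, because $N(T_{a,u},\epsilon)\le N(T_a,\epsilon)$.

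Take an $\epsilon$-net of $T_a$ with $N(T_a,\epsilon)$ points. For each $u$, record which net points lie within $\epsilon$ of some point of $T_{a,u}$. Fibres with equal records are at Hausdorff distance at most $2\epsilon$. The records are traces of a tame family, so the Sauer–Shelah lemma gives

$$N(E_a,2\epsilon)\le\{N(T_a,\epsilon)+1\}^C.$$

Thus $(E_a)$ is admissible. Let $L$ be the larger of the functions obtained for the fibres and for $(E_a)$. The last two covering inequalities give (a).

For (b), integrate the measures on the fibres against the measure on $E_a$. The result is the image of Lebesgue measure on a tame subset of $\mathbb R^2\times\mathbb R^{2p-2}$, and the bounds on total mass multiply. If $x\in T_{a,u}$ and $u'$ is within $\epsilon$ of $u$, then the $3\epsilon$-ball around $x$ contains an $\epsilon$-ball of $T_{a,u'}$. Hence every $3\epsilon$-ball has mass at least one. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

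Apply the proposition to $\mathcal S^r$, with

$$d_r(x,x')=\min\{1,\|g_x-g_{x'}\|/\sigma(r)\}.$$

This family is tame by A2 and admissible by Fact 3.2(a). The $\epsilon$-balls around points at mutual distance greater than $2\epsilon$ are disjoint, so $N(\mathcal S^r,4\epsilon)\le\mu_r(\mathcal S^r)$. This proves both bounds in Theorem 4.5, and these bounds determine $L$ uniquely.

### A.2. Theorem 4.6

Write $T=T_r$ and $L_r=L(1/r)\to\infty$. In this subsection, $x$ and $y$ denote elements of $\mathcal L^2(P)$.

The terms $o(\cdot)$ and $O(\cdot)$ refer to $r\to0$. They are uniform over the measures and subsets considered, but may depend on auxiliary constants such as $\delta$ and $\eta$. The constants $C$ do not depend on these auxiliary constants.

By Theorem 4.5, every subset of $T$ has a $1/L_r$-net with at most $e^{CL_r}$ points. Dudley's inequality gives

$$w(T)\le C\sqrt{L_r},\qquad\mathbb E\sup_{x,y\in T,\ \|x-y\|\le\epsilon}G(x-y)\le C\epsilon\sqrt{L_r}+C. \tag{8}$$

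For a probability measure $\mu$ on $T$, define the *cost* of a ball $B$ at $t>0$ to be

$$L_r^{-1}\log\{1/\mu(B)\}+t^2\rho(B)^2/2.$$

Let $Q_\mu(t)$ be the infimum of the costs. The unit ball shows that $Q_\mu(t)\le t^2/2$.

Fix $\delta\in(0,1/2)$. Let $t_j=\delta(1+\delta)^j$, and let $J$ be the least index with $t_J\ge1/\delta$. Put

$$c_j=\frac1{t_{j-1}}-\frac1{t_j},\qquad\Phi(\mu)=\sum_{j=1}^Jc_jQ_\mu(t_j).$$

Then $\sum_jc_j\le1/\delta$ and $\sum_jc_jt_j^2\le2t_J$. For $a,b\ge0$, let $S(a,b)=\frac12\sum_jc_j\min(b^2,t_j^2a^2)$. Comparison with the identity $\frac12\int_0^\infty\min(b^2,t^2a^2)t^{-2}dt=ab$ gives

$$ab-\delta(a^2+b^2)\le S(a,b)\le(1+\delta)ab. \tag{9}$$

For $M\ge1$, let $d_M(x,y)=\|x1\{|x|>M|y|\}\|^2$. This measures the part of $x$ that is not dominated by $y$. The sets $\{|x|>M|y|\}$ and $\{|y|>M|x|\}$ are disjoint, and $|x-y|\ge(1-1/M)\max(|x|,|y|)$ on both. Hence, for $\|x\|,\|y\|\le1$,

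$$d_M(x,y)+d_M(y,x)\le\|x-y\|^2+4/M. \tag{10}$$

The main use of A1 is the following. For fixed $y$, the dominated parts $x1\{|x|\le M|y|\}$ form a derived class with envelope $M|y|$. Their covering numbers and Gaussian width are therefore bounded as $r\to0$.

**Lemma A.2.** *Fix $t>0$ and put $s=t\sqrt{L_r}$. Let $\xi$ take finitely many values in the convex hull of $T$. Regard $G$ as a standard Gaussian vector, independent of $\xi$, on a finite-dimensional space that contains these values. Then there is a finitely valued random variable $Y$ such that*

$$\mathrm{KL}\big(G+s(\xi-\mathbb E\xi)\,\big\|\,G\big)\le\frac{s^2}2\,\mathbb E\|\mathbb E(\xi|Y)-\mathbb E\xi\|^2-\mathrm I(\xi;Y)+o(L_r).$$

*Proof.* Let $\nu$ be the law of $\xi$, and let $\lambda=s^2/2$. The left-hand side equals $\lambda\mathbb E\|\xi-\mathbb E\xi\|^2-\mathrm I(\xi;G+s\xi)$, and

$$-\mathrm I(\xi;G+s\xi)=\int\Big[\mathbb E\log\int e^{-\lambda\|y-x\|^2+sG(y-x)}\,\nu(dy)\Big]\nu(dx). \tag{11}$$

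Fix $\eta\in(0,1)$ and let $M=1/\eta$. Each value $x$ of $\xi$ is within $\eta$ of an average $\bar x$ of $\lceil\eta^{-2}\rceil$ points of $T$, as is seen by sampling these points at random.

For fixed $x$, put $y'=\bar y1\{|\bar y|\le M|\bar x|\}$. Then $\mathbb E\sup_yG(y')=O(1)$ by Fact 3.2(a). By (10),

$$\|y-x\|^2-\|y-y'\|^2\ge d_M(\bar x,\bar y)-C\eta.$$

Write $G(y)=G(y')+G(y-y')$. Bound the first term by its supremum, and apply Jensen's inequality to the second. This shows that the bracket in (11) is at most

$$\log\int e^{-\lambda d_M(\bar x,\bar y)}\,\nu(dy)+C\eta\lambda+O(s).$$

For each $y$, the functions $\bar x1\{|\bar x|\le M|\bar y|\}$ have an $\eta$-net $\mathcal N_y$ of size $O(1)$. For each $x$, some $m\in\mathcal N_y$ satisfies $\|x-m\|^2\le d_M(\bar x,\bar y)+C\eta$. Let $\pi$ be the law of a uniform element of $\mathcal N_y$, where $y\sim\nu$. The last display is then at most

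$$\log\int e^{-\lambda\|x-m\|^2}\,\pi(dm)+C\eta\lambda+O(s).$$

Given $\xi=x$, draw $Y$ from the law $\pi_x(dm)\propto e^{-\lambda\|x-m\|^2}\pi(dm)$. Then

$$\begin{aligned}-\mathbb E\log\int e^{-\lambda\|\xi-m\|^2}\,\pi(dm)&=\mathbb E\,\mathrm{KL}(\pi_\xi\|\pi)+\lambda\mathbb E\|\xi-Y\|^2\\&\ge\mathrm I(\xi;Y)+\lambda\mathbb E\|\xi-\mathbb E(\xi|Y)\|^2.\end{aligned}$$

The variance decomposition now gives the result with error $C\eta\lambda+O(s)$. Since $\eta$ is arbitrary, the error can be taken to be $o(L_r)$. □

**Lemma A.3.** *For every probability measure $\mu$ on $T$,*

$$w(T)/\sqrt{L_r}\ge\Phi(\mu)-C\delta-o(1).$$

*Proof.* Moving $\mu$ to a $1/L_r$-net changes each $Q_\mu(t_j)$ by $o(1)$. We may therefore assume that $X\sim\mu$ takes at most $e^{CL_r}$ values, and work in their span.

We reveal information about $X$ in stages, independently of $G$. Let $A_{-1}$ be constant. For $0\le j\le J$, let $A_j=(A_{j-1},Y_j)$, where $Y_j$ is finitely valued. Write

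$$m_j=\mathbb E(X|A_j),\qquad u_j=\mathbb E\|X-m_j\|^2,\qquad v_j=u_{j-1}-u_j,\qquad H_j=\mathrm I(X;A_j)/L_r.$$

Choose the joint law of $Y_j$ with $(X,A_{j-1})$ to minimize $H_j+t_j^2u_j/2$ to within $1/L_r$, and to be no worse than a constant $Y_j$. Then $H_j-H_{j-1}\le t_j^2v_j/2$. Comparison with $Y_J=X$ gives $t_J^2u_J\le C$.

Let $\lambda=L_rt_j^2/2$ and $\|m\|\le1$. Splitting the range of $\|x-m\|^2$ into intervals of length $1/L_r$ shows that

$$\int e^{-\lambda\|x-m\|^2}\,\mu(dx)\le O(L_r)\,e^{-L_rQ_\mu(t_j)}.$$

The entropy inequality, applied conditionally on $A_j$ with $m=m_j$, therefore gives

$$Q_\mu(t_j)\le H_j+\frac{t_j^2}2u_j+o(1)\le\frac12\sum_{i=0}^J\min(t_i^2,t_j^2)v_i+\frac{t_j^2}2u_J+o(1).$$

Sum over $j$ with weights $c_j$, and use (9) with $a=\sqrt{v_i}$ and $b=t_i\sqrt{v_i}$. Since $t_0v_0\le\delta$ and $t_Ju_J\le C\delta$, we obtain

$$\Phi(\mu)\le(1+\delta)^2\sum_{i=1}^Jt_{i-1}v_i+C\delta+o(1). \tag{12}$$

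Now let $i\in[J]$. Conditionally on $A_{i-1}$, apply Lemma A.2 to $\xi=m_i$ with $t=t_{i-1}$. Generate the resulting $Y$ from $(A_{i-1},m_i)$ and independent randomness. Then

$$\mathrm I(X;Y|A_{i-1})\le\mathrm I(m_i;Y|A_{i-1}),\qquad\mathbb E(X|A_{i-1},Y)=\mathbb E(m_i|A_{i-1},Y).$$

The pair $(Y_{i-1},Y)$ was a permitted choice at stage $i-1$. Hence

$$\frac{L_rt_{i-1}^2}2\,\mathbb E\|\mathbb E(m_i|A_{i-1},Y)-m_{i-1}\|^2-\mathrm I(m_i;Y|A_{i-1})\le1.$$

It follows that, given $A_{i-1}$, the law of $G+\sqrt{L_r}\,t_{i-1}(m_i-m_{i-1})$ has expected relative entropy $o(L_r)$ with respect to the law of $G$.

Let $\Xi_j=\sqrt{L_r}\sum_{i=1}^jt_{i-1}(m_i-m_{i-1})$. Let $h(y)=\max_x\langle y,x\rangle$, where $x$ ranges over the support of $\mu$. The function $h$ is $1$-Lipschitz, and $\Xi_{i-1}$ is determined by $A_{i-1}$. Thus (2) gives

$$\mathbb Eh(G+\Xi_i)\le\mathbb Eh(G+\Xi_{i-1})+o(\sqrt{L_r}).$$

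Summing over $i$, we find that

$$w(T)+o(\sqrt{L_r})\ge\mathbb Eh(G+\Xi_J)\ge\mathbb E\langle G+\Xi_J,X\rangle=\sqrt{L_r}\sum_{i=1}^Jt_{i-1}v_i.$$

Together with (8) and (12), this proves the lemma. □

**Lemma A.4.** *There is a $\zeta\in(0,\delta^2]$, depending only on $\delta$, with the following property. Let $\mu$ be a probability measure on $T$, and let $F\subseteq T$ be non-empty. Suppose that, for each $j\in[J]$, every $x\in F$ lies in a ball whose cost at $t_j$ is at most $Q_\mu(t_j)+\zeta$. Then*

$$w(F)/\sqrt{L_r}\le\Phi(\mu)+C\delta+o(1).$$

*Proof.* Let $\eta=\delta/(4t_J)$, $M=4/\eta$ and $\zeta=\delta^2\eta^2/16$.

*Step 1: most points of a nearly optimal ball dominate its centre.* Fix $x\in F$ and $j\in[J]$. Let $B\ni x$ be the given ball, with centre $m$ and radius $\rho$. For $y\in B\cap T$, put $m_y=m1\{|m|\le4|y|\}$. Where $|m|>4|y|$, we have $(y-m)^2-y^2\ge m^2/2$. Therefore

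$$\|y-m_y\|^2\le\rho^2-\|m-m_y\|^2/2.$$

The sets $\{|m|\le4|y|\}$ are preimages of a definable family under $z\mapsto(z,m(z))$, so they have bounded VC dimension. Hence the functions $m_y$ have an $\eta^2/20$-net of size $O(1)$. Consequently, the points $y$ with $\|m-m_y\|>\eta$ lie in $O(1)$ balls of squared radius at most $\rho^2-\eta^2/4$.

Each of these balls has cost at least $Q_\mu(t_j)$, so its mass is at most

$$\mu(B)\exp\{L_r(\zeta-t_j^2\eta^2/8)\}\le\mu(B)e^{-\zeta L_r}.$$

Let $E_j(x)$ be $B\cap T$ with these balls removed. For small $r$, its mass is at least $\mu(B)/2$.

Let $y\in E_j(x)$. On $\{|x|>M|y|\}$ we have $|m_y|\le\eta|x|$, and so

$$(1-\eta)\sqrt{d_M(x,y)}\le\|x-m_y\|\le\rho+\eta.$$

Since $d_M(x,y)\le1$, this gives $d_M(x,y)\le\rho^2+4\eta$. Thus, for all $y\in E_j(x)$,

$$\frac1{L_r}\log\frac1{\mu(E_j(x))}+\frac{t_j^2}2d_M(x,y)\le Q_\mu(t_j)+\zeta+2\eta t_j^2+o(1). \tag{13}$$

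*Step 2: an orthogonal decomposition of the maximizer.* By (8), we may replace $F$ by a subset with at most $e^{CL_r}$ points. The sets $E_j(x)$ then generate a finite partition of $T$. Move the mass of each cell to one of its points, and call the result $\mu'$. It agrees with $\mu$ on every $E_j(x)$.

Let $X$ maximize $G$ over $F$. Given $G$, draw $Y_j$ from $\mu'(\cdot\,|E_j(X))$, independently for $j\in[J]$. The law of $(G,Y_j)$ has relative entropy $L_rh_j$ with respect to the product of the law of $G$ and $\mu'$, where

$$h_j=L_r^{-1}\,\mathbb E\log\{1/\mu(E_j(X))\}=O(1).$$

For a tuple $(x,y_1,\ldots,y_J)$ and $\omega\subseteq[J]$, let $x_\omega$ be $x$ multiplied by the indicator of the set where $|x|\le M|y_j|$ holds exactly for $j\in\omega$. These functions are orthogonal and sum to $x$. With $\theta=\delta2^{-J/2}$, put

$$a_\omega=\|x_\omega\|,\qquad b_\omega=\frac{|G(x_\omega)|}{\sqrt{L_r}\,\max(a_\omega,\theta)}.$$

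For a fixed tuple, $L_r\sum_\omega b_\omega^2$ is dominated by a $\chi^2$ variable with $2^J$ degrees of freedom. The random tuple $(X,Y_1,\ldots,Y_J)$ has mutual information at most $\log|F|$ with $G$. The entropy inequality therefore gives $\mathbb E\sum_\omega b_\omega^2\le C+o(1)$ at this tuple.

Let $\Gamma_{j,y}$ be the maximum of $(L_r\sum_{\omega\ni j}b_\omega^2)^{1/2}$ over the finitely many possible tuples with $y_j=y$. By orthogonality, it is a $1$-Lipschitz function of $G$. The functions $x_\omega$ with $\omega\ni j$ form a derived class with envelope $M|y|$, so $\mathbb E\Gamma_{j,y}\le K$ for some $K=O(1)$. By (2), for every $\epsilon\in(0,1)$,

$$\mathbb E\exp\{(1-\epsilon)(\Gamma_{j,y}-K)_+^2/2\}\le1/\epsilon.$$

The entropy inequality then gives $\mathbb E\Gamma_{j,Y_j}^2/(2L_r)\le h_j+o(1)$.

At the random tuple, we have $G(X)/\sqrt{L_r}\le\sum_\omega(a_\omega+\theta)b_\omega$ and $\sum_{\omega\not\ni j}a_\omega^2=d_M(X,Y_j)$. Hence, by (9),

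$$\begin{aligned}\frac{\mathbb EG(X)}{\sqrt{L_r}}&\le\mathbb E\sum_\omega S(a_\omega,b_\omega)+C\delta+o(1)\\&\le\sum_{j=1}^Jc_j\,\mathbb E\Big\{\frac{\Gamma_{j,Y_j}^2}{2L_r}+\frac{t_j^2}2d_M(X,Y_j)\Big\}+C\delta+o(1).\end{aligned}$$

The result follows from (13), because $\sum_jc_j(\zeta+2\eta t_j^2)\le2\delta$. □

We next show that the two bounds can be matched using tame sets. Say that sets or functions indexed by $r$ are *uniformly tame* if they all belong to a single tame family. The parameter that selects the member may depend on $r$ in any way. First-order constructions with boundedly many real parameters preserve this property.

**Lemma A.5.** *Let $(D_b)$ be a tame family of subsets of $\mathbb R^m$, and let $\eta>0$ and $K\ge1$. There are uniformly tame functions $V_r\ge0$ such that, for small $r$ and whenever $D_b\subseteq[0,r^{-K}]^m$,*

$$V_r(b)\le\operatorname{vol}(D_b)\le\{\log(1/r)\}^\eta\,V_r(b)+r^K.$$

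*Proof.* We integrate one variable at a time. It suffices to approximate $\int_0^{r^{-K}}h(b,y)\,dy$ in the stated sense, where $h\ge0$ is uniformly tame and bounded by a power of $1/r$. The exponent $\eta$ must be arbitrarily small, and the additive error an arbitrarily high power of $r$.

Apply Fact 3.1(c) to the family that contains $h$. The range of integration splits into boundedly many intervals. On each of them, $h$ is within a factor of two of $a|y-\theta|^q$, and $y-\theta$ has constant sign.

Discard the points with $|y-\theta|<r^{K'}$. For large $K'$, this loses less than the permitted additive error. The quantity $|y-\theta|$ then ranges over an interval $(u,v)$ with $v/u\le1+r^{-K-K'}$.

If $q\ne-1$, the integral of $a|y-\theta|^q$ is tame. If $q=-1$, it equals $a\log(v/u)$. When $v/u\le e$, the logarithm is within a factor of two of $v/u-1$. Otherwise it lies between $1$ and $O(\log(1/r))$, and we round it down to an integer power of $\{\log(1/r)\}^{\eta/2}$. This only requires comparing $v/u$ with boundedly many real thresholds, so the result is uniformly tame.

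Summing over the intervals and dividing by $4$ gives the required approximation. □

*Proof of Theorem 4.6.* We identify each parameter in $\mathcal S^r$ with its element of $T$. Let $\mu_r$ be the measure of Proposition A.1(b) for $\epsilon=\delta$. For $U\subseteq\mathcal S^r$, let $\mu_U$ be its normalized restriction to $U$.

*Step 1: tame costs.* A *$k$-ball* is a ball whose centre is an average of $k$ points of $T$. By A2, membership of a $k$-ball is a tame condition.

Projecting the centre of any ball onto the closed convex hull of $T$ does not increase its distance to points of $T$. The projection is within $2k^{-1/2}$ of an average of $k$ points. We can therefore fix $k$ so that restricting to $k$-balls increases each $Q_\mu(t_j)$ by at most $\zeta/10$. The resulting functional $\Phi_k$ satisfies $\Phi\le\Phi_k\le\Phi+\delta$.

For a $k$-ball $B$, put

$$e_{U,j}(B)=L_r^{-1}\log\{1/\mu_r(U\cap B)\}+t_j^2\rho(B)^2/2,\qquad i_j(U)=\inf_Be_{U,j}(B).$$

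The quantity $e_{U,j}$ differs from the cost under $\mu_U$ by a constant. Shrinking $U$ cannot decrease $i_j(U)$. There is a $K$, independent of $r$, such that $|i_j(U)|\le K$ whenever $\mu_r(U)\ge e^{-L_r}$.

Suppose that $U$ is uniformly tame. Then $\mu_r(U\cap B)$ is the volume of a member of a tame family, contained in a box whose side is a power of $1/r$. For small $r$ we have $\log\log(1/r)\le L_r\le\log(1/r)$. Hence Lemma A.5 approximates the bounded quantity

$$L_r^{-1}\log\max\{\mu_r(U\cap B),\,e^{-(K+1)L_r}\}$$

to any fixed accuracy by the same expression with $V_r$ in place of the volume. Rounding that expression requires only boundedly many comparisons of $V_r$ with real thresholds. Thus there is a uniformly tame function $\tilde e_{U,j}$ within $\zeta/10$ of $\min(e_{U,j},K+1)$.

*Step 2: a decomposition of bounded depth.* Let $U$ be uniformly tame, with $\mu_r(U)\ge e^{-L_r}$. For $j\in[J]$, let $U_j$ consist of those $x\in U$ for which every $k$-ball $B\ni x$ satisfies

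$$\tilde e_{U,j}(B)>\inf\tilde e_{U,j}+\zeta/2.$$

Let $F(U)=U\setminus\bigcup_jU_j$. All these sets are uniformly tame.

For each $j$, every point of $F(U)$ lies in a $k$-ball with $e_{U,j}\le i_j(U)+7\zeta/10$. Thus Lemma A.4 applies to $F(U)$ and $\mu_U$. On the other hand, every $k$-ball that meets $U_j$ has $e_{U,j}\ge i_j(U)+3\zeta/10$. Therefore

$$i_j(U_j)\ge i_j(U)+3\zeta/10.$$

Start from $U=\mathcal S^r$, and repeat the construction on each $U_j$ whose mass is at least $e^{-L_r}$. Along every branch, $\sum_ji_j$ increases by at least $3\zeta/10$ at each step and remains in $[-JK,JK]$. The depth is therefore bounded independently of $r$. Hence there are $O(1)$ sets in total, and they all belong to a single tame family $\mathcal U$.

The discarded sets have total mass $O(e^{-L_r})<1$, whereas every $\delta$-ball of $\mathcal S^r$ has mass at least one. So every point of $T$ is within $\delta$ of some $F(U)$. By (2), (8) and Lemma A.4,

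$$w(T)/\sqrt{L_r}\le\max_U\Phi(\mu_U)+C\delta+o(1). \tag{14}$$

*Step 3: existence of the limit.* Define

$$v(r)=\sup\{\Phi_k(\mu_U):U\in\mathcal U,\ U\subseteq\mathcal S^r,\ \mu_r(U)>0\}.$$

Lemma A.3 and (14) give $|w(T_r)/\sqrt{L_r}-v(r)|\le C\delta+o(1)$.

By Fact 3.1(d), the bounded function $v$ is definable in $\mathbb R_{\rm an,exp}$. It is therefore monotone near $0$, and has a limit. Since $\delta$ is arbitrary, $w(T_r)/\sqrt{L_r}$ converges. The limit is finite by (8). It is positive by Sudakov's inequality and Theorem 4.5.

It remains to prove (4). Lemma A.3 and (14) also give

$$|w(T_r)/\sqrt{L_r}-\sup_\mu\Phi(\mu)|\le C\delta+o(1).$$

We have $Q_\mu(t)\le t^2/2$ and $Q_\mu(t)\le Q_\mu((1+\delta)t)\le(1+\delta)^2Q_\mu(t)$. For $t>1$, covering $T$ at radius $1/t$ gives $Q_\mu(t)\le C(1+\log t)$. Hence $\Phi(\mu)$ is within $C\delta\log(1/\delta)$ of $\int_0^\infty Q_\mu(t)t^{-2}dt$. The substitution $s=t\sqrt{L_r}$ gives (4). □

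### A.3. Theorem 4.2

We first compare empirical and Gaussian suprema. The proof uses the smooth maximum and the interpolation of Chernozhukov et al. (2013).

**Lemma A.6.** *Let $\mathcal F\ni0$ be a derived class with a Borel index set, envelope $F$, and $\sup_{\mathcal F}\|g\|\le\bar\sigma$. For $q\ge2$ and $n\ge3$, put*

$$M=\sup_{\mathcal F}(P-P_n)g,\qquad\bar w=n^{-1/2}\,\mathbb E\sup_{\mathcal F}G(g-Pg),\qquad e=n^{1/q-1}\|F\|_q\log n.$$

*Then, for every $\epsilon\in(0,1)$,*

$$|\mathbb EM-\bar w|\le\epsilon\bar w+Ce/\epsilon,\qquad\|M\|_q\le C(\bar w+e),\qquad\operatorname{Var}M\le C(\bar\sigma^2/n+e\bar w+e^2).$$

*Proof.* Let $b=n^{1/q}\|F\|_q$ and $F'=F1\{F>b\}$. Then $PF'\le b/n$ and $\|F'\|\le b/\sqrt n$. Multiplying the class by $1\{F\le b\}$ changes $M$ by at most $3b/n$ in $\mathcal L^2$. By Fact 3.2(a), it changes $\bar w$ by at most $Cb/n$.

Next, replace the truncated class by a $b/\sqrt n$-net $g_1,\ldots,g_N$, where $\log N\le C\log n$. By Fact 3.2(c) and Dudley's inequality, this changes $\mathbb EM$ and $\bar w$ by at most $Ce$.

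Let $\xi_i=(Pg_j-g_j(Z_i))_{j\in[N]}$ and $S=\sum_i\xi_i$. Let $S'$ be an independent zero-mean Gaussian vector with the same covariance as $S$. Let $\varphi(y)=\alpha^{-1}\log\sum_j\exp(\alpha y_j)$.

The form $\nabla^2\varphi(y)[v,v]$ is $\alpha$ times the variance of $v$ under weights proportional to $\exp(\alpha y_j)$. Shifting $y$ by at most $2b$ in each coordinate changes it by a factor between $\exp(-4\alpha b)$ and $\exp(4\alpha b)$.

Put $Y_t=\sqrt t\,S+c\sqrt{1-t}\,S'$ and $Y_t^i=Y_t-\sqrt t\,\xi_i$, and let $\xi'$ be an independent copy of $\xi_1$. Taylor's formula and Gaussian integration by parts give

$$2\frac d{dt}\mathbb E\varphi(Y_t)=\sum_{i=1}^n\Big\{\int_0^1\mathbb E\nabla^2\varphi(Y_t^i+u\sqrt t\,\xi_i)[\xi_i,\xi_i]\,du-c^2\,\mathbb E\nabla^2\varphi(Y_t)[\xi',\xi']\Big\}.$$

Both expectations are within a factor $\exp(4\alpha b)$ of $\mathbb E\nabla^2\varphi(Y_t^i)[\xi',\xi']$. The derivative is therefore non-positive for $c=\exp(4\alpha b)$, and non-negative for $c=\exp(-4\alpha b)$. Since $0\le\varphi(y)-\max_jy_j\le\alpha^{-1}\log N$, the choice $\alpha=\epsilon/(8b)$ proves the first inequality.

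The second follows from Fact 3.2(b) and the first inequality for $\pm\mathcal F$. The third follows from Fact 3.2(d) for the truncated class. □

Now suppose that $2\kappa<1+\gamma$, so that $\kappa<1$ and $\beta(1-\gamma)<1$. Take $L$ from Theorem 4.5, and let $a_n=1/\tau_n$. Then $a_n^\kappa\sqrt{L(n)/n}=a_n$.

Fix $s>0$, and let $M_n(r)=\sup_{\mathcal S^r}D_n$. As in Chatterjee (2014), we optimize over the radius:

$$W_n(s):=\sup_{x\in\mathcal X}\{D_n(x)-s\Delta(x)\}=\sup_{r\ge0}\{M_n(r)-sr\}.$$

We prove that

$$\tau_nW_n(s)\rightsquigarrow s^{1-2\beta}\Lambda,\qquad\tau_n\mathbb EW_n(s)\to s^{1-2\beta}\,\mathbb E\Lambda. \tag{15}$$

*Localization.* Centering changes the Gaussian width of $\{g_x:x\in\mathcal S^r\}$ by at most $r$. By Theorem 4.5 and Dudley's inequality, the centered width is at most $Cr^\kappa\sqrt{L(1/r)}$. For $r\ge1$, the same bound follows from Fact 3.2(a).

On $\mathcal S^{Ra_n}$, the function $\bar H\cdot(Ra_n)^\gamma$ is an envelope. Choose $q$ so large that $\beta(1-\gamma)<1-1/q$ and $q(1-\kappa)>1$. The error $e$ of Lemma A.6 is then $R^\gamma o(a_n)$. Since $\gamma\le\kappa$, we obtain

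$$\|M_n(Ra_n)\|_q\le CR^\kappa a_n\qquad\text{for all }R\ge1.$$

Let $W_n^R(s)\ge0$ be the supremum restricted to $x\in\mathcal S^{Ra_n}$. Using $(y-u)_+\le y^q/u^{q-1}$ for $y\ge0$ and $u>0$, we get

$$\mathbb E\{W_n(s)-W_n^R(s)\}\le\sum_{j\ge0}\mathbb E\{M_n(2^{j+1}Ra_n)-s2^jRa_n\}_+\le C_s\,a_nR^{1-q(1-\kappa)}. \tag{16}$$

*The case $L\ne1$.* Here $\kappa>0$, since otherwise the total boundedness of $\{g_x\}$ would give $L=1$. For fixed $R>0$, Lemma A.6 and Theorem 4.6 give

$$\tau_n\mathbb EM_n(Ra_n)\to\bar cR^\kappa,\qquad\tau_n^2\operatorname{Var}M_n(Ra_n)\le CR^{2\kappa}/L(n)+o(1)\to0.$$

The function $M_n$ is non-negative and non-decreasing. Discretizing $R$ therefore shows that $\tau_nM_n(Ra_n)\to\bar cR^\kappa$ uniformly on bounded intervals, in $\mathcal L^1$. With (16), this gives

$$\tau_nW_n(s)\to\max_{R\ge0}(\bar cR^\kappa-sR)=s^{-\kappa/(1-\kappa)}\Lambda\qquad\text{in }\mathcal L^1.$$

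The constant $\Lambda$ is positive, and $\kappa/(1-\kappa)=2\beta-1$. This proves (15).

*The case $L=1$.* For a finite set of arcs $\mathcal B\subset\mathcal A$, let

$$W_n^{\mathcal B}(s)=\max_{\alpha\in\mathcal B}\{D_n(\alpha(a_n))-s\Delta(\alpha(a_n))\},\qquad\Lambda^{\mathcal B}(s)=\max_{\alpha\in\mathcal B}\{\mathbb G(\alpha)-s\Delta_0(\alpha)\}.$$

The covariance of $(\tau_nD_n(\alpha(a_n)))_{\alpha\in\mathcal B}$ converges to $\Sigma_0$. Before centering, the $i$th summand of this vector is bounded by $C\bar H(Z_i)n^{\beta(1-\gamma)-1}$, so Lyapunov's condition holds with exponent $q$ (taking $q>2$). Thus $\tau_nW_n^{\mathcal B}(s)\rightsquigarrow\Lambda^{\mathcal B}(s)$. The means also converge, because the second moments are bounded.

Fix $R\ge1$ and $\epsilon\in(0,1)$. By Theorem 4.5, a number of points of $\mathcal S^{Rr}$ that is bounded as $r\to0$ suffices to approximate every $x\in\mathcal S^{Rr}$ by some $x'$ with

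$$\|g_x-g_{x'}\|\le\epsilon r^\kappa,\qquad|\Delta(x)-\Delta(x')|\le\epsilon r.$$

This is a tame condition on the tuple of points. By Fact 3.1(a), the tuple can be selected as a tame function of $r$, which gives a finite set $\mathcal B$ of arcs. Apply Lemma A.6 to the class of such differences $g_x-g_{x'}$. Dudley's inequality then gives

$$\limsup_{n\to\infty}\tau_n\mathbb E\{W_n^R(s)-W_n^{\mathcal B}(s)\}\le C_R\,\epsilon\sqrt{\log(2/\epsilon)}+s\epsilon.$$

Together with (16), this produces increasing finite sets $\mathcal B_m$ such that

$$\lim_{m\to\infty}\limsup_{n\to\infty}\tau_n\mathbb E|W_n(s)-W_n^{\mathcal B_m}(s)|=0. \tag{17}$$

For any finite $\mathcal B\supseteq\mathcal B_m$, the inner limit superior in (17) also bounds $\mathbb E\{\Lambda^{\mathcal B}(s)-\Lambda^{\mathcal B_m}(s)\}$. Hence $\Lambda^{\mathcal B_m}(s)$ increases, and converges in $\mathcal L^1$, to

$$\Lambda(s)=\operatorname*{ess\,sup}_{\alpha\in\mathcal A}\{\mathbb G(\alpha)-s\Delta_0(\alpha)\}.$$

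By (17), $\tau_nW_n(s)\rightsquigarrow\Lambda(s)$, with convergence of the means.

For $c>0$, the bijection $\alpha(\cdot)\mapsto\alpha(c\,\cdot)$ of $\mathcal A$ multiplies $\Delta_0$ by $c$ and $\Sigma_0$ by $c^{2\kappa}$. Taking $c^{\kappa-1}=s$ shows that $\Lambda(s)$ has the law of $s^{1-2\beta}\Lambda$. This proves (15).

Finally, select a tame arc with $\alpha(r)\in\mathcal S^r$ and $\|g_{\alpha(r)}\|\ge\sigma(r)/2$. Then $\mathbb G(\alpha)$ has positive variance, so $\Lambda$ has unbounded support. The constant arc $x^*$ gives $\Lambda\ge0$, and hence $\mathbb E\Lambda>0$. This completes the proof of (a).

*Part (b).* Let $\gamma\le\kappa'<(1+\gamma)/2$, so that $\kappa'<\kappa$. By Fact 3.2(a) and Dudley's inequality, the centered Gaussian width of $\{g_x:x\in\mathcal S^r\}$ is at most $Cr^{\kappa'}$. The localization argument, with $\kappa'$ in place of $\kappa$ and with $L=1$, gives $\mathbb EW_n=O(n^{-1/(2-2\kappa')})$. Now let $\kappa'$ increase to $(1+\gamma)/2$. □

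### A.4. Corollary 4.3

We differentiate a perturbed optimal value, as in Ito et al. (2018). For every $s>0$, evaluating at $\hat x_n$ gives

$$W_n(s)\ge W_n-\epsilon_n-(s-1)\Delta(\hat x_n).$$

Take expectations and use (15). For $s<1<s'$,

$$\frac{1-(s')^{1-2\beta}}{s'-1}\le\liminf_{n\to\infty}\frac{\mathbb E\Delta(\hat x_n)}{\mathbb EW_n}\le\limsup_{n\to\infty}\frac{\mathbb E\Delta(\hat x_n)}{\mathbb EW_n}\le\frac{s^{1-2\beta}-1}{1-s}.$$

Both bounds tend to $2\beta-1$ as $s,s'\to1$. □

### A.5. Proposition 4.7 and Corollary 4.8

Under B1 and B2, the loss is bounded and tame. This gives A1, and A3 with $\gamma=0$. For A2, it suffices to show that $\mathbb E\{l(x,Z)l(x',Z)\}$ is tame, since the argument for $f$ is the same.

Fix one of the polytopes $\Pi$ of B1, and use coordinates in its affine hull. Up to null sets, the signs of the $A_j(x,\cdot)$ and $A_j(x',\cdot)$ cut $\Pi$ into boundedly many simplices. By Fact 3.1(a), their vertices can be selected as tame functions of $(x,x')$.

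Let $\varrho$ be the density on $\Pi$. The contribution of a simplex with vertices $v_0,\ldots,v_m$ is

$$|\det(v_1-v_0,\ldots,v_m-v_0)|\int\varphi(c(x),z_t)\,\varphi'(c'(x'),z_t)\,\varrho(z_t)\,dt,\qquad z_t=\sum_it_iv_i.$$

Here $t$ ranges over the standard simplex, and $(\varphi,c)$ and $(\varphi',c')$ correspond to the two sign patterns. Since $\Pi$ is convex, the integral is an analytic function of $(c,c',v_0,\ldots,v_m)$ near a compact semialgebraic set. It is therefore tame on that set. This proves Proposition 4.7(a).

For (b), $\kappa>0$ implies that $g_x=0$ almost surely for each $x\in\mathcal S$. By continuity and separability, this holds for all $x\in\mathcal S$ outside a single null set. The function $\Delta$ is continuous and tame on a compact set. Fact 3.1(b), applied to $r\mapsto\sup_{\mathcal S^r}\operatorname{dist}(\cdot,\mathcal S)$, thus gives the Łojasiewicz inequality $\operatorname{dist}(x,\mathcal S)\le C\Delta(x)^\gamma$ for some $\gamma\in(0,1)$. The Lipschitz condition now gives A3.

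For Corollary 4.8, consider each formal activation pattern of the network. Under that pattern, the pre-activations and the output are affine in the input, with coefficients that are polynomial in the weights. Take all these functions as the $A_j$. Add the label, and the affine functions that locate the kinks or jumps of the loss. Then B2 holds. For the classification loss, $\varphi$ is constant on each pattern, so the weights need not be bounded.

Theorem 4.2 with $\gamma=0$ now gives Corollary 4.8(b). For Corollary 4.8(a), Theorem 4.2(a) applies if $\kappa=0$. Otherwise we may take $\gamma>0$ by Proposition 4.7(b), and then the alternative in Theorem 4.2(b) implies $n\mathbb EW_n\to0$. □

### A.6. Theorem 5.1 and Proposition 5.2

Suppose that $L=1$. The proof of (17) uses only upper bounds, which are inherited by the tame subsets $\mathcal X_k$. Applying the central limit theorem to the union of the resulting finite sets of arcs gives the joint limit.

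Suppose that $L\ne1$, and apply Theorem 4.2 to $\mathcal X_k$. If part (b) applies, then $\tau_n\mathbb EW_{k,n}\to0$, because $\beta<1/(1-\gamma)$. Otherwise, let $\tau_{k,n}$ be the normalization for $\mathcal X_k$. Since $W_{k,n}\le W_n$, either $\tau_{k,n}/\tau_n\to\infty$ or $\tau_{k,n}=\tau_n$. In the first case the limit of $\tau_nW_{k,n}$ is zero, and in the second it is a positive constant. Convergence to constants is joint convergence, which proves Theorem 5.1.

For Proposition 5.2, the uniform law of large numbers and $p_n\to0$ show that, with probability tending to one, every $k<k^*$ has a larger penalized risk than $k^*$. On this event, $\hat K_n=k^*$ if and only if

$$\max_{k>k^*}\frac{\tau_n(W_{k,n}-W_{k^*,n})}{c_k-c_{k^*}}\le\tau_np_n.$$

By Theorem 5.1, the left-hand side converges weakly to $\Theta$. The Portmanteau theorem completes the proof. □
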